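# Optimal Active Mean Estimation in Markov Decision Processes: Beyond Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies active estimation of several means under unknown variances, when the distributions sit at the states of a Markov decision process (MDP) and all $n$ samples are collected along one trajectory. Tarbouriech and Lazaric introduced this problem and proved a regret bound of $\tilde O(n^{-1/3})$ for known ergodic MDPs. They asked how its complexity compares with the bandit case, whether ergodicity is needed, and what can be guaranteed when the dynamics are unknown. We answer all three questions. For known communicating MDPs with $S$ states, diameter $D$, and variances bounded away from zero, the minimax relative regret is $\Theta((DS/n)^{2/3})$. The upper bound involves no mixing parameter, and the lower bound holds even for ergodic MDPs. On each fixed known MDP, the bandit rate $O(n^{-1}\log n)$ is attainable. With unknown dynamics, the optimal dependence on the budget is $\tilde\Theta(n^{-1/2})$. The main tool is a rule that keeps the visit counts of any Markov chain within $b$ of those of an i.i.d. stationary sample, using at most $2/b$ interventions per step on average.

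## 1 Introduction

A learner wishes to estimate $S$ means from $n$ samples. Noisier distributions need more samples, but the noise levels are unknown, so the allocation must be learned along the way. In many applications, such as a mobile sensor surveying a region, the learner also cannot choose the next distribution freely. It moves between distributions according to an MDP. This paper determines how closely such a learner can approach the error of the best stationary allocation. We call the relative excess error the *regret*, and we first review what is known about it.

**Bandits versus MDPs.** When any distribution can be sampled at any time, the problem is active learning in multi-armed bandits [2, 3]. For the sum of the errors, with each error measured as a variance divided by a sample count, the regret is $O(n^{-1}\log n)$ [4, 5]. Tarbouriech and Lazaric [1] introduced the MDP version under the name *active exploration*. Their Frank–Wolfe algorithm has regret $\tilde O(n^{-1/3})$ for the same count-based loss. To our knowledge, this is the best rate published for the problem. They left open whether MDPs are intrinsically harder than bandits.

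**Ergodic versus Communicating.** The analysis in [1] requires every stationary policy to induce an ergodic chain, and its constants depend on the worst spectral gap. The extension to model estimation [6] also relies on mixing, while the experimental design framework of [7] relies on episodic resets. The method of [8] meets sampling requirements in communicating MDPs, but it does not target the optimal leading constant. Whether ergodicity can be dropped is the second question in [1].

**Known versus Unknown Dynamics.** The third question in [1] asks for a regret analysis under an unknown transition kernel. The closest result is due to Cheung [9], who obtains regret $\tilde O(n^{-1/2})$ in unknown communicating MDPs for a known, smooth, Lipschitz objective. The estimation loss is unknown to the learner, and it is unbounded near the boundary of the simplex.

**Contributions.** We establish the following rates for communicating MDPs with variances bounded away from zero. They concern the actual mean squared error, and the lower bounds apply to arbitrary estimators.

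| Setting | Upper bound | Lower bound |
|---|---|---|
| Known dynamics, minimax | $O((DS/n)^{2/3})$ | $\Omega((DS/n)^{2/3})$ |
| Known dynamics, fixed MDP | $O(n^{-1}\log n)$ | not studied here |
| Unknown dynamics, $A$ actions | $O(DS\sqrt{A\log n/n})$ | $\Omega(n^{-1/2})$ |

The first row is the main result. It shows that ergodicity is unnecessary and that MDPs are strictly harder than bandits in the minimax sense. The last row is tight in $n$ up to a logarithmic factor. We do not determine its optimal dependence on $D$, $S$, and $A$.

**Methodology: Surplus Balancing (SB).** In bandits, an allocation can be enforced by repeatedly selecting an under-sampled arm [11, 12]. In an MDP, each such correction is a trip that may take $D$ rounds, so corrections must be rare. SB follows a stationary policy and compares its visits with an i.i.d. sequence of *requests* drawn from the target allocation. It intervenes only when the vector of differences is about to leave a box. If this vector starts uniformly distributed in the box, it stays uniform and independent of the current state, however slowly the chain mixes. This bounds the number of interventions. The invariance is of the kind used in lifted Metropolis samplers [13, 14], where a rejected move reverses a direction variable.

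## 2 Active Exploration Model and Assumptions

**Stochastic Model.** The MDP has states $[S]$ with $S\ge2$, actions $[A]$, and transition kernel $P$. State $s$ carries a distribution $\nu_s$ with unknown mean $\mu_s$ and unknown variance $v_s$. We assume the following, where $D$ and $v_0$ are known.

1. For all states $s,s'$, including $s=s'$, some policy started at $s$ reaches $s'$ after a positive number of rounds whose mean is at most $D$. We call following this policy *traveling* to $s'$.
2. Each $\nu_s$ is supported on $[0,1]$.
3. Each variance satisfies $v_s\ge v_0>0$.

Assumption 1 says that the MDP is communicating. The smallest valid $D$ exceeds the usual diameter by at most one, and bandits have $D=1$. Assumption 2 gives $v_s\le1/4$. Assumption 3 plays the role of the lower bound on the optimal state frequencies assumed in [1].

**Sequential Decisions.** The learner starts at an arbitrary state $s_0$. In round $t\in[n]$, it chooses an action $u_t$, moves to $s_t\sim P(\cdot\mid s_{t-1},u_t)$, and observes a fresh sample $X_t\sim\nu_{s_t}$. After round $n$, it returns estimates $\hat\mu_s$.

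**Stationary Allocations.** Let $\Lambda$ be the polytope of state marginals of the probability distributions $q$ on $[S]\times[A]$ satisfying

$$\sum_u q(s',u)=\sum_{s,u}q(s,u)P(s'\mid s,u)\qquad\text{for all }s'.$$

Each $\lambda\in\Lambda$ is a stationary distribution of the policy $\pi(u\mid s)\propto q(s,u)$. The induced chain may be periodic or reducible. Define

$$f_v(x)\triangleq\sum_s\frac{v_s}{x_s},\qquad F(v)\triangleq\min_{\lambda\in\Lambda}f_v(\lambda),\qquad g(a)\triangleq\max_{\lambda\in\Lambda}\langle a,\lambda\rangle .$$

We denote the unique minimizer of $f_v$ on $\Lambda$ by $\lambda(v)$. As in [1], the benchmark error is $F(v)/n$.

**Definition 1 (Regret).** The regret of an algorithm is

$$R_n\triangleq\frac{n}{F(v)}\sum_{s}\mathbb E(\hat\mu_s-\mu_s)^2-1 .$$

The normalization in [1] differs from this one by the factor $F(v)/S$.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large universal constant. Operations on vectors are coordinatewise, and $e_s$ is the $s$-th unit vector. We set $L\triangleq\log n$ and $H\triangleq DS/\sqrt{v_0}$.

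## 3 Surplus Balancing Algorithm

This section specifies (i) an estimation rule, (ii) a navigation rule for known dynamics, and (iii) a navigation rule for unknown dynamics. A navigation rule receives a variance estimate $\tilde v\in[v_0,1/4]^S$ and a number of rounds $m$. It never looks at the observations that it collects.

**Estimation Rule.** Fix an integer $m_*\le n/2$. Let $J\triangleq\lfloor\log_2(n/m_*)\rfloor$, and end epoch $j\in\{0,\dots,J\}$ at round $\lfloor 2^{j-J}n\rfloor$. The epoch lengths satisfy

$$m_*\le m_j\le 2^{j-J}n,\qquad m_0\le 2m_*,\qquad m_j\le3m_{j-1}. \tag{1}$$

Epoch $j$ runs a navigation rule with input $(\tilde v^j,m_j)$, starting from $\tilde v^0=(1/4,\dots,1/4)$. Let $T^j_s$ be the number of visits to $s$ in that epoch and $\bar X^j_s$ the corresponding sample mean, set to $1/2$ if $T^j_s=0$.

To form $\tilde v^{j+1}_s$, split these samples into $\lfloor T_s^j/2\rfloor$ disjoint pairs, average $(X-X')^2/2$ over the pairs, and project onto $[v_0,1/4]$. If there is no pair, use $1/4$. The final estimate is

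$$\hat\mu_s\triangleq\sum_{j=1}^J\alpha_j\bar X^j_s,\qquad \alpha_j\triangleq\frac{m_j}{n-m_0}. \tag{2}$$

**Problem Complexity.** The next lemma collects the properties of $F$ that we need. In particular, errors in the variances affect the loss only to second order.

**Lemma 1.** *Let $v,\tilde v\in[v_0,1/4]^S$ and $\tilde\lambda=\lambda(\tilde v)$.*

1. *We have $g(\tilde v/\tilde\lambda^2)=F(\tilde v)\le DS^2/4$ and $\min_s\tilde\lambda_s\ge1/H$.*
2. *With the probability weights $w_s\triangleq v_s/(\lambda_s(v)F(v))$,*

$$\frac{f_v(\tilde\lambda)}{F(v)}\le1+\sum_s w_s\frac{(\tilde v_s-v_s)^2}{4v_s\tilde v_s}.$$

*Proof.* See Appendix A. ∎

**Surplus Balancing (SB).** Fix $\lambda\in\Lambda$ with positive entries, its policy $\pi$, and integer tolerances $b_s\ge1$. Algorithm 1 maintains a surplus vector in the box $\mathcal B\triangleq\prod_s\{1,\dots,b_s\}$. Each *step* consists of one round, possibly followed by a trip.

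> **Algorithm 1: Surplus balancing**
>
> Draw $z_0$ uniformly from $\mathcal B$ and, independently, $W_0\sim\lambda$. Travel to $W_0$.
>
> For steps $k=1,2,\dots$:
>
> 1. Take one action according to $\pi$, and call the new state $Y_k$.
> 2. Draw an independent request $\sigma_k\sim\lambda$.
> 3. If $z_{k-1}+e_{Y_k}-e_{\sigma_k}\in\mathcal B$, set $W_k=Y_k$. Otherwise *intervene*: travel to $\sigma_k$ and set $W_k=\sigma_k$.
> 4. Credit the current visit to $W_k$, and set $z_k=z_{k-1}+e_{W_k}-e_{\sigma_k}$.

An intervention occurs only if the state reached is at its upper limit or the requested state is at its lower limit.

On input $(\tilde v,m)$, the SB navigation rule runs Algorithm 1 for $m$ rounds with

$$\lambda=\lambda(\tilde v),\qquad \epsilon\triangleq(DS/m)^{1/3},\qquad b_s=\lceil\epsilon m\lambda_s\rceil. \tag{3}$$

A *safeguard* handles runs that spend too long traveling. If fewer than $m/4$ steps are complete after $\lfloor m/2\rfloor$ rounds, the remaining rounds are split into blocks of $8\ell$ rounds, where $\ell\triangleq\lceil16H\rceil$. Each block restarts Algorithm 1 with $b_s=\lceil\ell\lambda_s/4\rceil$.

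**Optimistic Balancing (OB).** When $P$ is unknown, $\lambda(\tilde v)$ cannot be computed. OB instead increases the precision $\Gamma(x)\triangleq1/f_{\tilde v}(x)$ of the visit counts $x$. Raising such a homogeneous objective without computing its maximizer is a technique used for best arm identification in [12]. The optimistic planning is that of UCRL2 [10], and replanning when the gradient has moved follows [9].

Set $k_0\triangleq\lceil\sqrt{m/L}\rceil$ and divide the epoch into episodes. At the start of an episode, let $x_s$, $N(s,u)$, and $\hat P$ be the visit counts, state–action counts, and empirical kernel of the current epoch. Rows of $\hat P$ without data are arbitrary. Put $N^+\triangleq\max\{1,N\}$ and define the sets of probability vectors

$$\mathcal C(s,u)\triangleq\Big\{p:\ \|p-\hat P(\cdot\mid s,u)\|_1\le4\sqrt{SL/N^+(s,u)}\Big\}.$$

The episode's reward vector $a$ and termination rule are as follows.

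- If $x_s<k_0$ for some $s$, choose one such state and set $a=e_s$. This *warm-up* episode ends when the count of $s$ reaches $k_0$.
- Otherwise set $a=\nabla\Gamma(x)=\Gamma(x)^2\tilde v/x^2$. This *regular* episode ends when the count of some state $s$ reaches $(1+1/k_0)x_s$.

Either type also ends once some pair $(s,u)$ has been used $N^+(s,u)$ times within it. During the episode, OB plays the maximizing actions in

$$\gamma+h(s)=\max_u\max_{p\in\mathcal C(s,u)}\langle p,a+h\rangle,\qquad s\in[S]. \tag{4}$$

Each $\mathcal C(s,u)$ is a polytope containing a strictly positive vector. Hence (4) is the average-reward optimality equation of a finite communicating MDP, and it has a solution $(\gamma,h)\in\mathbb R\times\mathbb R^S$ [15].

## 4 Performance Guarantees

We begin with the tracking property of Algorithm 1 and then state the regret bounds. Let $V_s(k)$ and $B_s(k)$ be the numbers of indices $i\in[k]$ with $W_i=s$ and $\sigma_i=s$, respectively.

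**Theorem 1 (Tracking without mixing).** *For every step $k\ge1$ of Algorithm 1, the pair $(z_k,W_k)$ has law $\mathrm{Unif}(\mathcal B)\otimes\lambda$. Moreover,*

$$\mathbb EV_s(k)=k\lambda_s,\qquad |V_s(k)-B_s(k)|\le b_s-1,\qquad \mathbb P(\text{step }k\text{ intervenes})\le2\sum_s\frac{\lambda_s}{b_s}.$$

*Proof.* See Appendix B. ∎

Under (3), the tolerances cause a relative error of order $\epsilon$ in the counts. Since the counts are unbiased, this costs only $\epsilon^2$ in the loss. Traveling consumes a fraction of order $DS/(\epsilon m)$ of the budget. The choice of $\epsilon$ equates these two costs.

**Theorem 2 (Achievable regret).** *Let $P$ be known, $m_*=\lceil C_0HL/v_0\rceil$, and $n\ge2m_*$. The estimator (2) with the SB navigation rule satisfies*

$$R_n\le C\Big(\frac{DS}{n}\Big)^{2/3}+C\,\frac{DS\log n}{v_0^{3/2}\,n}.$$

*Proof.* See Appendix C. ∎

For constant $v_0$, the first term dominates once $n\ge DS\log^3n$. Since $v_0$ enters only the second term, it need not be known for large budgets. Running the algorithm with $v_0=n^{-1/6}$ gives the same leading term on every instance with positive variances.

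**Theorem 3 (Matching lower bound).** *Let $S\ge4$ be even, $D\ge C_0$, $n\ge32DS$, and $v_0=1/16$. There is a kernel $P$ with $S/2+1$ actions and strictly positive entries that satisfies Assumption 1 and has the following property. For every algorithm, even one that knows $P$, some distributions satisfying Assumptions 2 and 3 give*

$$R_n\ge c\,(DS/n)^{2/3}.$$

*Proof.* See Appendix D. ∎

The obstruction in Theorem 3 is the cost of steering. The proof also applies to the count-based loss with known, equal variances. The hard kernel depends on $n$, and the next result shows that it must.

**Theorem 4 (Fixed MDP).** *For every known communicating kernel $P$, there are an algorithm and a constant $C_P$, depending only on $P$ and $v_0$, such that $R_n\le C_P\,n^{-1}\log n$ for all $n\ge C_P$.*

*Proof.* See Appendix C. ∎

Finally, learning the dynamics changes the minimax exponent from $2/3$ to $1/2$.

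**Theorem 5 (Unknown dynamics).** *Let $P$ be unknown.*

1. *For $m_*=\lceil C_0D^2S^2AL/v_0^2\rceil$ and $n\ge2m_*$, the estimator (2) with the OB navigation rule satisfies*

$$R_n\le\frac{CDS}{v_0}\sqrt{\frac{A\log n}{n}}.$$

2. *For $S=A=2$, $D=4$, $v_0=1/16$, and $n\ge C_0$, every algorithm has $R_n\ge c/\sqrt n$ on some instance.*

*Proof.* See Appendix E. ∎

**Remark 1.** The estimator (2) is a weighted average of epoch means. For the total counts $T$, the Cauchy–Schwarz inequality gives $f_v(T)\le\sum_{j\ge1}\alpha_j^2f_v(T^j)$. The proofs bound the expectation of the right-hand side outside an event of probability $O(n^{-3})$. The upper bounds therefore also cover the count-based loss of [1] outside that event.

## 5 Conclusions

We have shown that active exploration in a known communicating MDP has minimax regret of order $(DS/n)^{2/3}$ when the variances are bounded away from zero. Surplus balancing attains this rate without any mixing assumption. The bandit rate $O(n^{-1}\log n)$ remains attainable on each fixed known MDP, whereas unknown dynamics lead to the exponent $1/2$. The optimal dependence on $D$, $S$, and $A$ under unknown dynamics remains open, as does the regime in which the variances vanish quickly with the budget.

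## Appendix A: Problem Complexity

### A.1 Proof of Lemma 1

Consider the expected state–action counts during a trip from $s$ back to $s$. They satisfy the flow equations defining $\Lambda$. Normalizing them gives $\lambda^{(s)}\in\Lambda$ with $\lambda^{(s)}_s\ge1/D$. The average of these $S$ vectors has all entries at least $1/(DS)$, so $F(\tilde v)\le DS^2/4$.

First-order optimality of $\tilde\lambda$ gives

$$\langle\tilde v/\tilde\lambda^2,\lambda\rangle\le\langle\tilde v/\tilde\lambda^2,\tilde\lambda\rangle=F(\tilde v)\qquad\text{for all }\lambda\in\Lambda. \tag{5}$$

Thus $g(\tilde v/\tilde\lambda^2)=F(\tilde v)$. Taking $\lambda=\lambda^{(s)}$ gives $v_0/(D\tilde\lambda_s^2)\le DS^2/4$, which completes part 1.

For part 2, let $y_s=\lambda_s(v)/\tilde\lambda_s$ and $\rho_s=\tilde v_s/v_s$. With $\lambda=\lambda(v)$, inequality (5) reads $\sum_sw_s\rho_sy_s(y_s-1)\le0$. Therefore

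$$\frac{f_v(\tilde\lambda)}{F(v)}-1=\sum_sw_s(y_s-1)\le\sum_sw_s(y_s-1)(1-\rho_sy_s)\le\sum_sw_s\frac{(1-\rho_s)^2}{4\rho_s},$$

where the last step maximizes each quadratic over $y_s$. ∎

### A.2 Rewards along a trajectory

The following is a standard span argument (see, e.g., [10]), stated relative to the gain.

**Lemma 2.** *Let $a\in\mathbb R_+^S$.*

1. *If $\gamma+h(s)\ge\langle P(\cdot\mid s,u),a+h\rangle$ for all $s,u$, then $\gamma\ge g(a)$ and $\max(a+h)-\min h\le\gamma D$.*
2. *For every policy, initial state, and integrable stopping time $\tau$, we have $\mathbb E\sum_{t=1}^\tau a(s_t)\le g(a)(\mathbb E\tau+D)$.*

*Proof.* Averaging the hypothesis against any feasible $q$ gives $\gamma\ge g(a)\ge0$. Under any policy, the process

$$h(s_t)+\sum_{i=1}^t\big(a(s_i)-\gamma\big)$$

is a supermartingale with bounded increments. Stopping it at the end of a trip from $s$ to $s'$ gives $h(s)\ge a(s')+h(s')-\gamma D$. This proves part 1.

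By linear programming duality, some pair with $\gamma=g(a)$ satisfies the hypothesis of part 1. Stopping its supermartingale at $\tau$ and using $\max h-\min h\le\gamma D$ proves part 2. ∎

## Appendix B: Proof of Theorem 1

The pair $(z_0,W_0)$ has the stated law by construction. Suppose that $(z_{k-1},W_{k-1})$ does too. Since $\lambda$ is stationary under $\pi$, the triple $(z_{k-1},Y_k,\sigma_k)$ has law $\mathrm{Unif}(\mathcal B)\otimes\lambda\otimes\lambda$.

Fix $z\in\mathcal B$ and a state $s$. The outcome $(z_k,W_k)=(z,s)$ arises in two ways.

- Without an intervention: for some $j$, we have $Y_k=s$, $\sigma_k=j$, and $z_{k-1}=z-e_s+e_j\in\mathcal B$.
- With an intervention: for some $j$, we have $Y_k=j$, $\sigma_k=s$, $z_{k-1}=z$, and $z+e_j-e_s\notin\mathcal B$.

For each $j$, exactly one of the two membership conditions holds. Hence

$$\mathbb P(z_k=z,W_k=s)=\sum_j\frac{\lambda_s\lambda_j}{|\mathcal B|}=\frac{\lambda_s}{|\mathcal B|}.$$

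This completes the induction and gives $\mathbb EV_s(k)=k\lambda_s$.

Next, $V(k)-B(k)=z_k-z_0$, and both $z_k$ and $z_0$ lie in $\mathcal B$. Finally, an intervention requires $z_{k-1}(Y_k)=b_{Y_k}$ or $z_{k-1}(\sigma_k)=1$. Each of these events has probability $\sum_s\lambda_s/b_s$. ∎

## Appendix C: Proof of Theorems 2 and 4

We first reduce the regret to the losses of individual epochs. We then bound the loss of one SB epoch.

**Lemma 3.** *Let $n\ge1/v_0$. For each $j\in[J]$, let $\mathcal E_j$ be an event determined by the earlier epochs and the trajectory of epoch $j$, on which $T^j$ has positive entries. Suppose that, for some constants $\delta_j\ge0$,*

$$\mathbb P(\mathcal E_j^c)\le3n^{-4},\qquad m_j\,\mathbb E\big[f_v(T^j)\mathbb 1_{\mathcal E_j}\big]\le(1+\delta_j)F(v).$$

*Then $R_n\le\frac Cn\big(m_*+\sum_{j=1}^Jm_j\delta_j\big)$.*

*Proof.* Navigation within an epoch ignores that epoch's observations. Given the past and the epoch's trajectory, these observations are therefore independent with their respective laws. Hence, for each $s$, the variables $(\bar X^j_s-\mu_s)\mathbb 1_{\mathcal E_j}$ are martingale differences with second moments $\mathbb E[v_s\mathbb 1_{\mathcal E_j}/T^j_s]$.

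On $\bigcap_j\mathcal E_j$, their $\alpha$-weighted sum equals $\hat\mu_s-\mu_s$. Elsewhere, $|\hat\mu_s-\mu_s|\le1$. Thus

$$\sum_s\mathbb E(\hat\mu_s-\mu_s)^2\le\frac{F(v)}{(n-m_0)^2}\sum_{j=1}^Jm_j(1+\delta_j)+3SJn^{-4}.$$

The claim follows from $m_0\le\min\{2m_*,n/2\}$, $J\le n$, and $F(v)\ge Sv_0\ge S/n$. ∎

**Lemma 4.** *Let $T$ be the visit counts of the SB navigation rule with input $(\tilde v,m)$, where $m\ge C_0H$. Put $\lambda=\lambda(\tilde v)$, $c_0=2^{-9}$, and $\mathcal G=\{T\ge c_0m\lambda\}$. Then $\mathbb P(\mathcal G^c)\le2Se^{-cm/H}$, and for every $v\in\mathbb R_+^S$,*

$$m\,\mathbb E[f_v(T)\mathbb 1_{\mathcal G}]\le f_v(\lambda)+C\,g(v/\lambda^2)\Big[\Big(\frac{DS}m\Big)^{2/3}+\frac Hm\Big].$$

*Proof.* Consider a copy of Algorithm 1 that ignores the safeguard and the deadline, and that agrees with the actual run until one of them takes effect. The counts $V$ and $B$ refer to this copy.

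*Travel time.* Suppose that step $m$ of the copy ends at round $m+Z$. Then $Z$ is the total travel time, including the initial trip. Theorem 1 and (3) give

$$\mathbb EZ\le D+2DS/\epsilon\le3\epsilon^2m. \tag{6}$$

Let $N\le m$ be the number of steps that the copy completes within $m$ rounds. Each step $k\le m$ ends by round $k+Z$, so $m-N\le Z$. For the same reason, the event $\mathcal A$ that the safeguard is triggered implies $Z\ge m/5$. Markov's inequality gives $\mathbb P(\mathcal A)\le15\epsilon^2$.

*The event $\mathcal G$.* Fix $s$, and recall that $\lambda_s\ge1/H$. We have $\epsilon\le1/16$ because $C_0$ is large. On $\mathcal A^c$,

$$T_s\ge B_s(\lceil m/4\rceil)-m\lambda_s/16 .$$

By Chernoff's bound, the right-hand side is at least $m\lambda_s/16$ except with probability $e^{-cm/H}$.

On $\mathcal A$, consider one block, conditionally on its past. By Theorem 1, its first $\ell$ steps take at most $\ell+D+8DS\le2\ell$ rounds in expectation. They therefore fit in the block with probability at least $3/4$. By Chebyshev's inequality, they request $s$ at least $\ell\lambda_s/2$ times with probability at least $3/4$. Hence the block visits $s$ at least $\ell\lambda_s/4$ times with probability at least $1/2$.

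There are at least $m/(32\ell)$ complete blocks. By the Azuma–Hoeffding inequality, at least a quarter of them succeed, except with probability $e^{-cm/H}$. In that case $T_s\ge c_0m\lambda_s$. A union bound gives the claim about $\mathcal G$.

*The loss.* Put $a=v/\lambda^2$ and $\xi_s=V_s(N)/(m\lambda_s)-1$. For every $\xi\ge-1$,

$$\frac1{\max\{1+\xi,c_0\}}\le1-\xi+\frac{\xi^2}{c_0}. \tag{7}$$

For $1+\xi\ge c_0$, this follows from $1/(1+\xi)=1-\xi+\xi^2/(1+\xi)$. For smaller $\xi$, the left-hand side is unchanged and the right-hand side is larger.

Since $T_s\ge V_s(N)$ on $\mathcal A^c$, inequality (7) yields

$$m f_v(T)\mathbb 1_{\mathcal G}\le\sum_sa_s\lambda_s\Big(1-\xi_s+\frac{\xi_s^2+\mathbb 1_{\mathcal A}}{c_0}\Big). \tag{8}$$

To bound the quadratic term, use Theorem 1 to obtain

$$|\xi_s|\le\epsilon+\frac{\max_{k\le m}|B_s(k)-k\lambda_s|}{m\lambda_s}+\frac{m-N}m .$$

Doob's inequality, the bound $((m-N)/m)^2\le Z/m$, and (6) give $\mathbb E\xi_s^2\le C(\epsilon^2+H/m)$.

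For the linear term, recall that $\mathbb EV(m)=m\lambda$. The visits credited in steps $N+1,\dots,m$ occur at distinct rounds in $(m,m+Z]$, and $m+Z$ is a stopping time. Applying Lemma 2 from round $m$ onward gives

$$-\sum_sa_s\lambda_s\,\mathbb E\xi_s=\frac{\mathbb E\langle a,V(m)-V(N)\rangle}m\le g(a)\frac{\mathbb EZ+D}m\le4g(a)\epsilon^2 .$$

Insert these bounds in (8) and use $\langle a,\lambda\rangle=f_v(\lambda)\le g(a)$. ∎

**Proof of Theorem 2.** Let $\mathcal G_j$ be the event of Lemma 4 for epoch $j$. Define

$$\mathcal V_j=\{v/2\le\tilde v^j\le2v\},\qquad\mathcal E_j=\mathcal G_{j-1}\cap\mathcal V_j\cap\mathcal G_j .$$

On $\mathcal G_{j-1}$, Lemma 1 and (1) show that $\tilde v^j_s$ is based on at least $cm_j/H$ pairs. Each pair statistic lies in $[0,1/2]$ and has mean $v_s$, so its variance is at most $v_s/2$. Projection does not increase the error. Conditioning on the trajectory of epoch $j-1$, and using the multiplicative Chernoff bound for the second claim, we obtain

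$$\mathbb E\big[(\tilde v^j_s-v_s)^2\mathbb 1_{\mathcal G_{j-1}}\big]\le\frac{Cv_sH}{m_j},\qquad\mathbb P(\mathcal G_{j-1}\cap\mathcal V_j^c)\le2Se^{-cm_jv_0/H}. \tag{9}$$

Since $S\le n$, the choice of $m_*$ ensures $\mathbb P(\mathcal E_j^c)\le3n^{-4}$.

On $\mathcal V_j$, Lemma 1 gives $g(v/\lambda(\tilde v^j)^2)\le2F(\tilde v^j)\le4F(v)$. Apply Lemma 4 conditionally on the earlier epochs, followed by part 2 of Lemma 1 and (9). The hypothesis of Lemma 3 then holds with

$$\delta_j=C\Big(\frac{DS}{m_j}\Big)^{2/3}+\frac{CH}{v_0m_j}.$$

By (1), $\sum_jm_j^{1/3}\le Cn^{1/3}$. Together with $J\le CL$, this proves the theorem. ∎

**Proof of Theorem 4.** In this proof only, constants may depend on $P$ and $v_0$.

A vertex of $\Lambda$ is a mixture of the stationary laws of the recurrent classes of its policy. Each of these laws belongs to $\Lambda$, so the vertex equals one of them. Outside the corresponding class, modify the policy to steer toward that class. The resulting chain has a single recurrent class, and therefore its Poisson equation is solvable for every centered function. Fix one such policy for each of the finitely many vertices.

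On input $(\tilde v,m)$, write $\lambda=\lambda(\tilde v)$ as a convex combination of the vertices. Run each vertex policy for its share of the $m$ rounds, up to rounding. By the Poisson equations, $T_s-m\lambda_s$ is the sum of a martingale with increments bounded by $C$ and a remainder bounded by $C$.

For $\xi_s=T_s/(m\lambda_s)-1$, it follows that $|\mathbb E\xi_s|+\mathbb E\xi_s^2\le C/m$. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-cm}$. By (7),

$$m\,\mathbb E[f_v(T)\mathbb 1_{\mathcal G}]\le f_v(\lambda)+C/m.$$

The proof of Theorem 2 now applies with $m_*=\lceil CL\rceil$ and $\delta_j=C/m_j$. ∎

## Appendix D: Proof of Theorem 3

We first bound the error of an arbitrary estimator in terms of the visit counts $T$. Define the convex function

$$\varphi(x)\triangleq\max_{0\le\omega\le12}(2\omega-\omega^2x),\qquad x\ge0 .$$

It satisfies $0\le\varphi(x)\le\min\{24,1/x\}$, and $\varphi(x)=1/x$ for $x\ge1/12$. The next lemma is a conditional form of the van Trees argument [16].

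**Lemma 5.** *Let $\bar n\ge C_0$. There is a prior on $(\nu_s)$, not depending on $P$, under which Assumptions 2 and 3 hold with $v_0=1/16$ and $|12v_s-1|\le C\bar n^{-2/3}$. Under this prior, every algorithm satisfies*

$$\mathbb E(\hat\mu_s-\mu_s)^2\ge\frac{\mathbb E\varphi(T_s/\bar n)-C\bar n^{-2/3}}{12\,\bar n}.$$

*Proof.* The law with masses $(1/6,2/3,1/6)$ on $\{0,1/2,1\}$ has variance $1/12$, and its cumulants of orders three, four, and five vanish. Let $\nu^\mu$ be its exponential tilt with mean $\mu$. The variance and score of this family satisfy

$$v(\mu)=\tfrac1{12}+O\big((\mu-\tfrac12)^4\big),\qquad\partial_\mu\log\nu^\mu(x)=\frac{x-\mu}{v(\mu)} .$$

Put $r=\bar n^{-1/6}$. Draw the means independently from the density $p(\mu)\propto(1-(\mu-\frac12)^2/r^2)^4$ on $|\mu-\frac12|<r$. This gives the stated variance bounds.

Let $\mathcal F$ contain the trajectory, the observations, and the algorithm's random seed. Given $\mathcal F$, the posterior density of $\mu_s$ is $\bar p(\mu)\propto p(\mu)\prod_{t:s_t=s}\nu^\mu(X_t)$. Define

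$$\psi\triangleq\frac{(v\bar p)'}{\bar p}=\sum_{t:s_t=s}(X_t-\mu)+\psi_0(\mu),\qquad\psi_0\triangleq\frac{(vp)'}p .$$

Direct differentiation shows that $\mathbb E|\psi_0'(\mu_s)|\le C/r^2$. Both $v\bar p$ and $\psi v\bar p$ vanish at the endpoints, so integration by parts gives

$$\mathbb E[(\hat\mu_s-\mu_s)\psi\mid\mathcal F]=\mathbb E[v_s\mid\mathcal F],\qquad\mathbb E[\psi^2\mid\mathcal F]=\mathbb E[v_s(T_s-\psi_0')\mid\mathcal F].$$

Let $\omega$ attain the maximum in $\varphi(T_s/\bar n)$. It is $\mathcal F$-measurable. Expanding $\mathbb E(\hat\mu_s-\mu_s-\omega\psi/\bar n)^2\ge0$ yields

$$\mathbb E(\hat\mu_s-\mu_s)^2\ge\frac{\mathbb E[v_s\varphi(T_s/\bar n)]}{\bar n}-\frac C{r^2\bar n^2}.$$

The claim follows because $\varphi$ is bounded and $r^4=1/(r^2\bar n)=\bar n^{-2/3}$. ∎

**The MDP.** Set

$$K=S/2,\qquad\bar n=n/K,\qquad\kappa=(\bar n/D)^{1/3}\ge4,\qquad\rho=\kappa^2/\bar n\le1/2 .$$

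A state consists of a *site* in $[K]$ and a *label* in $\{0,1\}$. The actions are $0,1,\dots,K$. The next site and label are drawn independently as follows.

- With probability $\rho$, the site is *refreshed*, that is, redrawn uniformly. Otherwise, action $0$ keeps the site, while action $j\ge1$ *forces* a move to site $j$ with probability $12/D$ and keeps the site with the remaining probability.
- The label is $1$ with probability $1/3$ under action $0$, and with probability $1/6$ under every other action.

All transition probabilities are positive. From any state, action $j$ reaches either given state of site $j$ with probability at least $(1-\rho)(12/D)/6\ge1/D$. Thus Assumption 1 holds.

Always playing action $0$ gives stationary masses $1/(3K)$ and $2/(3K)$ at each site. Under the prior of Lemma 5, we therefore have

$$\frac{F(v)}n\le\frac1{12\bar n}\cdot\frac{9K}2\,\big(1+C\bar n^{-2/3}\big). \tag{10}$$

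**Costs of imbalance and steering.** Write the number of visits to site $i$ as $\bar n(1+\xi_i)$, so that $\sum_i\xi_i=0$. Let $n_1$ be the number of rounds with label $1$. Since $\varphi$ is convex and $\varphi''\ge2$ on $(1/12,1)$, for $x_0\in\{1/3,2/3\}$ and all $x\ge0$ we have

$$\varphi(x)\ge\frac1{x_0}-\frac{x-x_0}{x_0^2}+\min\Big\{(x-x_0)^2,\frac1{16}\Big\}.$$

Use $x_0=1/3$ for label $1$ and $x_0=2/3$ for label $0$. Summing over the states gives

$$\sum_s\varphi(T_s/\bar n)\ge\frac{9K}2+\frac{27}{4\bar n}\Big(\frac n3-n_1\Big)+\frac1{16}\sum_i\min\{\xi_i^2,1\}. \tag{11}$$

Let $Z$ count the nonzero actions, and let $U_i$ count the forced moves into or out of site $i$. Then $\mathbb E[n/3-n_1]=\mathbb EZ/6$ and $\sum_i\mathbb EU_i\le24\,\mathbb EZ/D$. Since $D/\bar n=\kappa^{-3}$,

$$\sum_s\mathbb E\varphi(T_s/\bar n)\ge\frac{9K}2+c\sum_i\mathbb E\Big[\min\{\xi_i^2,1\}+\frac{U_i}{\kappa^3}\Big]. \tag{12}$$

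**Every site incurs one of the two costs.** Fix $i$, and let $I_t$ indicate that $s_t$ lies in site $i$. Let $\zeta_t=I_t-I_{t-1}$ if round $t$ is a refresh, and $\zeta_t=0$ otherwise.

Given the past, $\zeta_t$ is a Bernoulli variable up to a predictable sign. Its parameter is $p_t=\rho/K$ if $I_{t-1}=0$, and $p_t=\rho(1-1/K)$ if $I_{t-1}=1$. Hence

$$M_t\triangleq\sum_{k=1}^t\big(\zeta_k-\rho(1/K-I_{k-1})\big)$$

is a martingale with increments bounded by one and conditional variances in $[p_t/2,p_t]$.

Every change of $I_t$ is either a refresh or a forced move, and $\sum_{t=0}^{n-1}I_t=\bar n(1+\xi_i)+I_0-I_n$. Summing the changes gives

$$|M_n|\le\kappa^2|\xi_i|+U_i+1. \tag{13}$$

Let $Q_t=\sum_{k\le t}p_k$. Since $\rho/K\le p_t\le\rho/K+\rho I_{t-1}$, we have $\kappa^2\le Q_n\le\kappa^2(3+\xi_i)$. Let $\tau$ be the first time at which $Q_t\ge4\kappa^2$, or $n$ if there is none. Then $\kappa^2\le Q_\tau\le5\kappa^2$, and $\tau<n$ implies $\xi_i\ge1$.

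It follows that $\mathbb EM_\tau^2\ge\kappa^2/2$. Rosenthal's martingale inequality [17] gives

$$\mathbb EM_\tau^4\le C\Big(\mathbb E\langle M\rangle_\tau^2+\mathbb E\sum_{t\le\tau}|M_t-M_{t-1}|^4\Big)\le C\big(\mathbb EQ_\tau^2+\mathbb EQ_\tau\big)\le C\kappa^4 .$$

By the Paley–Zygmund inequality, $\mathbb P(|M_\tau|\ge\kappa/2)\ge c$.

On this event, either $\xi_i\ge1$, or $\tau=n$ and (13) gives $\kappa^2|\xi_i|+U_i\ge\kappa/4$. In both cases, $|\xi_i|\ge1/(8\kappa)$ or $U_i\ge\kappa/8$. Each expectation on the right-hand side of (12) is therefore at least $c\kappa^{-2}$.

Combining (10), (12), and Lemma 5, the prior average of $R_n$ is at least

$$c(D/\bar n)^{2/3}-C\bar n^{-2/3}.$$

Since $D\ge C_0$ and $\bar n=2n/S$, this is at least $c(DS/n)^{2/3}$. ∎

## Appendix E: Proof of Theorem 5

**Lemma 6.** *Let $T$ be the visit counts of OB with input $(\tilde v,m)$, where $C_0D^2S^2AL\le m\le n$. With probability at least $1-n^{-4}$,*

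$$m f_{\tilde v}(T)\le\Big(1+CDS\sqrt{AL/m}\Big)F(\tilde v)\le2F(\tilde v). \tag{14}$$

*Proof.* The empirical law of $N$ samples on $S$ points has $\ell_1$ error at least $\beta$ with probability at most $2^Se^{-N\beta^2/2}$ [18]. By a union bound, all confidence sets contain the true transition probabilities, except with probability $n^{-5}$. We work on this event.

By (4) and Lemma 2, each episode has $\gamma\ge g(a)>0$, and the functions

$$\bar h\triangleq\frac{h-\min h}\gamma,\qquad\psi\triangleq\bar h+\frac a\gamma$$

take values in $[0,D]$. Let $P_t$ and $\tilde P_t$ be the true and optimistic transition vectors in round $t$. Equation (4) gives

$$1-\frac{a(s_t)}\gamma=\langle\tilde P_t-P_t,\psi\rangle+\big[\langle P_t,\psi\rangle-\psi(s_t)\big]+\big[\bar h(s_t)-\bar h(s_{t-1})\big].$$

We sum the three terms over the epoch.

- At the $i$-th use of a pair $(s,u)$, the current episode has $N^+(s,u)\ge i/2$. The first terms therefore sum to at most $CD\sqrt{SL}\sqrt{SAm}$.
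- Set the second term to zero in episodes whose confidence sets fail. These terms are then martingale differences bounded by $D$. They sum to at most $CD\sqrt{mL}$, except with probability $n^{-5}$.
- The third terms sum to at most $D$ per episode. At most $S$ episodes complete a warm-up, at most $CSAL$ end by doubling a state–action count, and at most $2Sk_0L$ end by the growth of a state count.

Since $m\ge AL$ and $k_0\le2\sqrt{m/L}$, we conclude that

$$m\le\sum_{t=1}^m\frac{a(s_t)}\gamma+CDS\sqrt{AmL}, \tag{15}$$

where $a$ and $\gamma$ belong to the episode containing round $t$.

Warm-up episodes have $\gamma\ge g(e_s)\ge1/D$ and total reward at most $Sk_0$. They contribute at most $DSk_0$ to the sum in (15).

Consider a regular episode with initial counts $x$ and final counts $x'$, and let $\tilde\lambda=\lambda(\tilde v)$. The Cauchy–Schwarz inequality gives $f_{\tilde v}(x)^2\le\langle\tilde v/x^2,\tilde\lambda\rangle F(\tilde v)$. Hence

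$$\gamma\ge\langle a,\tilde\lambda\rangle\ge1/F(\tilde v).$$

Moreover, $x\le x'\le(1+2/k_0)x$. Since $\Gamma$ is increasing, $\nabla\Gamma\ge(1+2/k_0)^{-2}a$ on the segment from $x$ to $x'$. The episode's contribution to (15) is therefore

$$\frac{\langle a,x'-x\rangle}\gamma\le(1+2/k_0)^2F(\tilde v)\big(\Gamma(x')-\Gamma(x)\big).$$

These bounds telescope. With the convention $\Gamma(T)=0$ if some count is zero, we obtain

$$m-CDS\sqrt{AmL}\le(1+2/k_0)^2F(\tilde v)\,\Gamma(T).$$

Since $C_0$ is large, the left-hand side is at least $m/2$, and rearranging proves (14). ∎

**Proof of part 1.** Let $\mathcal G_j$ be the event (14) for epoch $j$. On it, Lemma 1 gives $T^j_s\ge2m_jv_0/(DS^2)$ for every $s$. Define

$$\mathcal V_j=\Big\{\max_s|\tilde v^j_s/v_s-1|\le\eta_j\Big\},\qquad\eta_j\triangleq\frac{CS}{v_0}\sqrt{\frac{DL}{m_j}}\le\frac12 .$$

The multiplicative Chernoff bound, applied as in (9), gives $\mathbb P(\mathcal G_{j-1}\cap\mathcal V_j^c)\le n^{-4}$.

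On $\mathcal V_j$, we have $f_v\le f_{\tilde v^j}/(1-\eta_j)$ and $F(\tilde v^j)\le(1+\eta_j)F(v)$. Lemma 3 therefore applies with

$$\mathcal E_j=\mathcal G_{j-1}\cap\mathcal V_j\cap\mathcal G_j,\qquad\delta_j=\frac{CDS}{v_0}\sqrt{\frac{AL}{m_j}} .$$

The bound follows from $\sum_j\sqrt{m_j}\le C\sqrt n$ and $m_*/n\le\sqrt{m_*/n}$. ∎

**Proof of part 2.** Label the states $0$ and $1$, and put $\Delta=1/(4\sqrt n)$. Under kernel $P^{(i)}$, $i\in\{1,2\}$, the next state is $1$ with probability $1/3$ after action $i$, and with probability $1/3-\Delta$ after the other action. Both kernels satisfy Assumption 1 with $D=4$.

Use the prior of Lemma 5 with $\bar n=n$. By the chain rule, the Kullback–Leibler divergence between the two laws of the interaction is at most $16n\Delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence, under one of the kernels, the inferior action is played at least $n/2$ times with probability at least $1/4$. For that kernel, $\mathbb E[n/3-n_1]\ge n\Delta/8$.

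Inequalities (10) and (11) hold here with $K=1$. Together with Lemma 5, they show that the prior average of $R_n$ is at least $c\Delta-Cn^{-2/3}$. For $n\ge C_0$, this is at least $c/\sqrt n$. ∎
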